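# Maximizing Integral Residual Flow under Several Arc Destructions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a flow that is sent in whole units along $s-t$ paths of a directed network with integer capacities, after which an adversary destroys $k$ arcs. Aneja, Chandrasekaran and Nair showed how to maximize the residual flow when $k=1$. We extend this result to every $k$, with the best guarantee that is possible unless P = NP. A strongly polynomial algorithm finds an integral flow within a factor $\lfloor k/2\rfloor+1$ of the optimum, using at most $14k+1$ max-flow computations when $k\ge2$. For each fixed $k\ge 2$, achieving a smaller factor is NP-hard. The two bounds agree at every value of the residual flow, and not only in the worst ratio. We also show that the largest possible ratio between the optimum for divisible flows and the optimum for integral flows is exactly $k/2+1$.

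## 1 Introduction

Traffic in a network often consists of indivisible units, such as vehicles or circuits, each committed to a route in advance. A storm or an attack may then disable several arcs at once, and a unit is lost if its route meets any of them. The amount that still reaches the sink after the worst choice of $k$ arcs is the *residual flow*. We seek an integral flow on paths for which this amount is large.

Aneja, Chandrasekaran and Nair [1] introduced this model for $k=1$. They solved it in strongly polynomial time, for both divisible and integral flows, by truncating all capacities at a common level $\lambda$. For divisible flows and larger $k$, truncation was proposed as an approximation in [4]. Bertsimas, Nasrabadi and Orlin [3] showed that its ratio is

$$\rho_k=\max_{0\le r\le k}\frac{(r+1)(k+1-r)}{k+1}=\frac{\lfloor (k+2)^2/4\rfloor}{k+1}.$$

Multiroute flows give the ratio $k+1$ [2], and the divisible problem is NP-hard for every fixed $k\ge2$ [10].

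Less is known for integral flows. Disser and Matuschke [5] solved the case of capacities at most 2, and proved that a ratio below $3/2$ is NP-hard for $k=2$. Matuschke [10] proved that the exact problem is $\Sigma_2^P$-hard when $k$ is part of the input. We know of no earlier approximation guarantee for integral flows with $k\ge2$ and general capacities, and of no hardness factor above $3/2$.

A small example shows what changes when a second arc may fail. Join $s$ to a node $v$ by one arc of capacity 3 and three arcs of capacity 1, and join $v$ to $t$ by three arcs of capacity 2. The maximal flow saturates every arc. If the three unit arcs feed three different arcs into $t$, then two units survive any two failures. If two unit arcs feed the same arc, then destroying that arc and the arc of capacity 3 leaves one unit. Thus the pairing of arcs into paths, which is irrelevant for $k=1$, accounts here for a factor of 2.

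In Section 2 we define an explicit function $\Phi_k$, with

$$\Phi_1(z)=z,\qquad \Phi_2(z)=\left\lfloor\frac{4z+2}{3}\right\rfloor,\qquad \Phi_k(z)\le\left(\lfloor k/2\rfloor+1\right)z .$$

We then give an algorithm that returns a number $z$ and an integral flow with residual value at least $z$, such that no integral flow has residual value above $\Phi_k(z)$. For $k=1$ this is the exact result of [1] for integral flows.

Section 3 shows that no value of this function can be lowered. For all fixed $k\ge2$ and $z\ge1$, it is NP-hard to distinguish an optimum of at most $z$ from an optimum of at least $\Phi_k(z)$. The gap of [5] is the single case $\Phi_2(2)=3$.

Section 4 treats divisible flows, the cost of integrality, undirected networks and node failures. For divisible flows we obtain the ratio $\rho_k$ of [3] with $O(k)$ max-flow computations when $k\ge2$, but we do not improve that ratio.

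## 2 Formulation and Solution Method

Let $G=[N,A,c]$ be a directed network with positive integer capacities, source $s$ and sink $t$. Parallel arcs are allowed. Let $1\le k<|A|$, since for larger $k$ nothing survives. A *flow* $x$ assigns an amount $x_P\ge0$ to each directed $s-t$ path $P$, subject to $\sum_{P\ni a}x_P\le c_a$ for all $a\in A$. It is *integral* if every $x_P$ is an integer. Its residual value is

$$\omega(x)=\min_{S\subseteq A,\ |S|\le k}\ \sum_{P:\,P\cap S=\emptyset}x_P .$$

Let $\omega^*$ be the maximum of $\omega(x)$ over integral flows.

We first define the guarantee. Given integers $W\ge0$ and $0\le r\le k$, split $W$ into $k+1$ integers that differ by at most one. Let $g_r(W)$ be the total that remains when the $r$ largest parts are removed. For an integer $z\ge0$, put

$$W_r(z)=(r+1)z+r,\qquad \Phi_k(z)=\max_{0\le r\le k} g_r\big(W_r(z)\big).$$

The function $\Phi_k$ is nondecreasing, because each $g_r$ is.

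**Lemma 1** *The following hold.*

*(a) $g_r(W)=\max_{\ell\in\mathbb Z}\min\{W-r\ell,\ (k+1-r)\ell\}$.*

*(b) $\rho_k z\le\Phi_k(z)\le\rho_k z+(k+1)/4$.*

*(c) $\Phi_k(z)\le(\lfloor k/2\rfloor+1)z$, with equality at $z=1$.*

**Proof.** Write $W=(k+1)p+e$ with $0\le e\le k$. Then

$$g_r(W)=(k+1-r)p+\max\{0,e-r\}.\tag{1}$$

The minimum in (a) equals $(k+1-r)p$ at $\ell=p$, where it is attained by the second term. It equals $(k+1-r)p+e-r$ at $\ell=p+1$, where it is attained by the first term. The first term is nonincreasing in $\ell$ and the second is increasing, so no other $\ell$ does better. This proves (a).

Next,

$$\frac{k+1-r}{k+1}\,(W-r)\ \le\ g_r(W)\ \le\ \frac{k+1-r}{k+1}\,W .$$

The left inequality follows from (1). The right one holds because the smallest parts have at most the average size. Substituting $W=W_r(z)$ and using $r(k+1-r)\le(k+1)^2/4$ gives (b).

For (c), apply (a) with $W=W_r(z)$. The minimum is at most $0$ if $\ell\le0$, and at most $z$ if $\ell\ge z+1$. For $1\le\ell\le z$ it is at most $\min\{r+1,\,k+1-r\}\,z\le(\lfloor k/2\rfloor+1)z$. When $z=1$, the choice $\ell=1$, $r=\lfloor k/2\rfloor$ attains this bound. ■

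In particular $\Phi_1(z)=z$. For $k\ge2$ we have $\rho_k\ge 2k/(k+1)\ge4/3$, and so $\Phi_k(z)\ge4z/3$.

Following [1], let $G(\lambda)$ be the network with capacities $\min\{c_a,\lambda\}$, and let $f(\lambda)$ be a max-flow in it, of value $F(\lambda)$. For integer $\lambda$ we take $f(\lambda)$ integral. We decompose $f(\lambda)$ into paths, with integer amounts in that case, and discard cycles. No arc carries more than $\lambda$, so the residual value is at least

$$H(\lambda)=F(\lambda)-k\lambda .$$

Upper bounds come from cuts. A *marked cut* is an $s-t$ cut in which some arcs are marked. If $q$ arcs are marked and the others have total capacity $C$, its *line* is $L(\lambda)=C+q\lambda$. We have $L(\lambda)\ge F(\lambda)$ for all $\lambda\ge0$. Equality holds at $\lambda$ if the cut is a min-cut of $G(\lambda)$ and the marked arcs are those with $c_a>\lambda$.

The next lemma divides the $k$ destructions between two cuts. This idea comes from the analysis of divisible flows in [3]. Here we keep track of a threshold $\ell$, which is an integer when the flow is integral.

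**Lemma 2** *Let two marked cuts $D^-$ and $D^+$ have lines $L^-$ and $L^+$ with slopes $k+\tau$ and $k-r$, where $\tau\ge1$ and $0\le r\le k$. Suppose that $\alpha,\beta\ge0$ and $z$ satisfy $L^-(\alpha)\le z+k\alpha$ and $L^+(\beta)\le z+k\beta$. Then $\tau\alpha\le z$. Moreover, for every flow $x$ there is a number $\ell\ge0$, an integer if $x$ is integral, such that*

$$\omega(x)\le z+r(\beta-\ell),\tag{2}$$

$$\omega(x)\le z+(k-r)\ell-\tau(\alpha-\ell).\tag{3}$$

**Proof.** Let $C^-$ and $C^+$ be the unmarked capacities of the two cuts. The assumptions say that $C^-\le z-\tau\alpha$ and $C^+\le z+r\beta$. Since $C^-\ge0$, we get $\tau\alpha\le z$.

Destroy the $k-r$ marked arcs of $D^+$. Each remaining path uses an unmarked arc of $D^+$, so at most $C^+$ units remain. Charge the flow on each remaining path to the first arc of $D^-$ on that path. The unmarked arcs of $D^-$ receive at most $C^-$ in total. Let $y_1\ge\dots\ge y_{k+\tau}$ be the charges on its marked arcs, and put $\ell=y_{r+1}$.

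Now destroy the arcs with charges $y_1,\dots,y_r$ as well. At most $k$ arcs have been destroyed. The second step removes at least $r\ell$ units, so $\omega(x)\le C^+-r\ell$, which gives (2). Every surviving path is charged to an unmarked arc or to one of the other $k+\tau-r$ marked arcs. Hence $\omega(x)\le C^-+(k+\tau-r)\ell$, which gives (3). ■

**Lemma 3** *If the assumptions of Lemma 2 hold with integers $z$, $\alpha$ and $\beta=\alpha+1$, then $\omega^*\le\Phi_k(z)$.*

**Proof.** Let $x$ be integral. If $\ell\ge\alpha+1$, then (2) gives $\omega(x)\le z\le\Phi_k(z)$. Otherwise $d=\alpha-\ell$ is a nonnegative integer, and $\ell\le z-d$ because $\alpha\le z$. Then (2) and (3) give

$$\omega(x)\le z+r(d+1)=W_r(z)-r(z-d),$$

$$\omega(x)\le z+(k-r)(z-d)-d=(k+1-r)(z-d).$$

By Lemma 1(a), $\omega(x)\le g_r(W_r(z))\le\Phi_k(z)$. ■

It remains to find consecutive integers at which the slope passes $k$. We intersect supporting lines, in the manner of Eisner and Severance [6]. To limit the number of steps we replace $F$ by

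$$\hat F(\lambda)=\min\{F(\lambda),\,h\lambda\}.$$

A comparison of $F$ with a line through the origin also underlies Kishimoto's method for multiroute flows [9]. We take $h=7k$ if $k\ge2$. If $k=1$, we take $h$ to be two more than the number of arcs leaving $s$, so that $F(\lambda)<h\lambda$ for all $\lambda>0$.

To *probe* $\lambda>0$, compute $f(\lambda)$ and a min-cut of $G(\lambda)$, and mark the arcs of the cut with $c_a>\lambda$. If $F(\lambda)\le h\lambda$, return the line of this cut. Otherwise return the *artificial line*, which passes through the origin with slope $h$. In both cases the line lies on or above $\hat F$, touches it at $\lambda$, and has an integer slope between $0$ and $h$.

**algorithm** *Bracket*;

```
α := 0;  f(0) := 0;  L⁻ := the artificial line;
β := 1 + (sum of all capacities);  L⁺ := probe(β);
while β − α ≥ 2 do
    γ := the point at which L⁻ and L⁺ meet;
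    λ := an integer nearest to γ among α+1, ..., β−1;
    L := probe(λ);
    if slope(L) > k then α := λ, L⁻ := L
    else β := λ, L⁺ := L;
end_while;
return z := max{H(α), H(β)} and a flow x among f(α), f(β) that attains it;
```

**Lemma 4** *The algorithm performs at most $2h+1$ max-flow computations.*

**Proof.** Suppose that two lines $L$ and $L'$ lie on or above $\hat F$ and touch it at $\lambda<\lambda'$, respectively. Then $L-L'$ is nonpositive at $\lambda$ and nonnegative at $\lambda'$. So either $L=L'$, or $L$ has the larger slope and the lines meet in $[\lambda,\lambda']$.

It follows that $\alpha\le\gamma\le\beta$ throughout, and that each change of $L^-$ or $L^+$ decreases the difference of their slopes. This difference starts at $h$ and remains a positive integer. Hence at most $h-1$ iterations change a line.

Consider two consecutive iterations that change neither line, and so have the same $\gamma$. Suppose the first sets $\alpha:=\lambda$; the other case is symmetric. Then $\lambda\le\gamma$. Since the loop continued, $\lambda+1$ was also a candidate in that iteration, so $\gamma\le\lambda+\frac12$. The second iteration therefore probes $\lambda+1$. This point exceeds $\gamma$ and cannot become $\alpha$, so it becomes $\beta$ and the loop ends.

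Group the iterations into consecutive pairs. Every group except the last contains a change, so there are at most $2h$ iterations. The initial probe adds one computation. ■

**Theorem 1** *For every $k\ge1$ and every directed network with integer capacities, algorithm Bracket returns an integral flow $x$ and an integer $z\ge0$ with*

$$z\ \le\ \omega(x)\ \le\ \omega^*\ \le\ \Phi_k(z)\ \le\ \min\left\{\left(\lfloor k/2\rfloor+1\right)z,\ \ \rho_kz+\tfrac{k+1}{4}\right\}.$$

*For $k=1$ the flow is optimal. For $k\ge2$ at most $14k+1$ max-flow computations are used.*

**Proof.** We know that $\omega(x)\ge z$. By Lemmas 1 and 4, it suffices to show that $z\ge0$ and $\omega^*\le\Phi_k(z)$. At termination $\beta=\alpha+1$, and $L^+$ comes from a min-cut of $G(\beta)$, because its slope is at most $k<h$.

*Case 1: $\alpha=0$.* The cut of $L^+$ has $F(1)$ arcs, and all but at most $k$ of them have capacity 1. Destroying its $k$ largest arcs, or all its arcs if there are fewer, leaves at most $\max\{0,F(1)-k\}=z$ units.

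*Case 2: $\alpha\ge1$ and $L^-$ is artificial.* Then $F(\alpha)\ge h\alpha$, so $k\ge2$ and $z\ge6k\alpha$. Destroying the marked arcs of the cut of $L^+$ leaves at most

$$F(\beta)\le z+k\beta\le z+2k\alpha\le 4z/3\le\Phi_k(z).$$

*Case 3: $\alpha\ge1$ and $L^-$ comes from a cut.* Then $L^-(\alpha)=F(\alpha)\le z+k\alpha$ and $L^+(\beta)=F(\beta)\le z+k\beta$. Lemma 2 gives $z\ge1$, and Lemma 3 gives the bound. ■

With a strongly polynomial max-flow routine the algorithm is strongly polynomial, where rounding to an integer counts as one operation.

## 3 Optimality of the Guarantee

We reduce from the *two paths problem*. An instance is a digraph $Q$ with distinct nodes $s_1,t_1,s_2,t_2$. It is *solvable* if it contains an $s_1-t_1$ path and an $s_2-t_2$ path with no common arc. Deciding solvability is NP-complete [7].

Disser and Matuschke [5] used one copy of $Q$ to create a gap of one unit. We need a larger gap, and so we arrange copies of $Q$ in a grid. This device was used by Guruswami et al. [8] for the disjoint paths problem.

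Take copies $Q_{i,j}$ of $Q$ for rows $1\le i\le m$ and columns $1\le j\le n$, and four new nodes $u,u',v,v'$. Add the following *links*.

- In each row $i$, join $u$ to $s_1$ of $Q_{i,1}$, join $t_1$ of $Q_{i,j}$ to $s_1$ of $Q_{i,j+1}$ for $j<n$, and join $t_1$ of $Q_{i,n}$ to $u'$.
- In each column $j$, join $v$ to $s_2$ of $Q_{1,j}$, join $t_2$ of $Q_{i,j}$ to $s_2$ of $Q_{i+1,j}$ for $i<m$, and join $t_2$ of $Q_{m,j}$ to $v'$.

Every arc of this grid has capacity 1.

**Lemma 5** *If $Q$ is solvable, the grid contains $m$ paths from $u$ to $u'$ and $n$ paths from $v$ to $v'$, all arc-disjoint. If $Q$ is not solvable, every $u-u'$ path shares an arc with every $v-v'$ path.*

**Proof.** For the first statement, use a solution of $Q$ in every copy and follow the rows and columns.

For the second, suppose that a $u-u'$ path $P$ and a $v-v'$ path $R$ are arc-disjoint. The indices $(i,j)$ of the copies visited by either path form a lattice path. Its steps are horizontal, increasing $j$, or vertical, increasing $i$. Extend the lattice path of $P$ indefinitely at both ends by horizontal steps, and that of $R$ by vertical steps. The added points of $P$ lie to the left and right of the grid, and those of $R$ lie above and below it. So all common points are in the grid.

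For each integer $d$, each extended path has exactly one point with $i+j=d$. Let $\delta(d)$ be the row of this point on $R$ minus its row on $P$. Then $\delta$ changes by at most one at each step, is negative for small $d$, and is positive for large $d$. It cannot vanish at two consecutive integers, since $P$ and $R$ would then share a link.

Let $d+1$ be the least integer at which $\delta$ is positive. Then $\delta(d)=0$ and $\delta(d-1)=-1$. In both steps from $d-1$ to $d+1$, therefore, $P$ moves horizontally and $R$ moves vertically. In their common copy at level $d$, the path $P$ runs from $s_1$ to $t_1$ and $R$ runs from $s_2$ to $t_2$. Hence $Q$ is solvable. ■

Now fix integers $z\ge1$ and $1\le r\le k$, and put $W=W_r(z)=(r+1)(z+1)-1$. Complete the grid to a network by adding $s$, $t$ and the following arcs:

- $W$ arcs $(s,u)$ of capacity 1;
- *wide* arcs $a_1,\dots,a_{k-r}$ from $s$ to $v$;
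- wide arcs $b_1,\dots,b_r$ from $v'$ to $t$, and $b_{r+1},\dots,b_{k+1}$ from $u'$ to $t$;
- some *direct* arcs $(u,v')$ and $(v,u')$ of capacity 1.

The next lemma holds for any grid size, any numbers of direct arcs, and any capacities of the wide arcs.

**Lemma 6** *If $Q$ is not solvable, then $\omega^*\le z$.*

**Proof.** Suppose that an integral flow $x$ has $\omega(x)\ge z+1$. Destroy $a_1,\dots,a_{k-r}$ and $b_1,\dots,b_r$. Every surviving path crosses the grid from $u$ to $u'$, so $x$ sends at least $z+1$ units in this way.

Since $x$ is integral, two of its paths cannot share a grid arc. By Lemma 5, $x$ sends nothing from $v$ to $v'$. Thus all flow on $b_1,\dots,b_r$ comes through $u$.

Each $b_i$ carries at least $z+1$ units, because the other $k$ arcs into $t$ can be destroyed. The flow through $u$ is therefore at least $(z+1)+r(z+1)=W+1$. This exceeds the capacity entering $u$. ■

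**Lemma 7** *Let $r\le k-1$, $\varphi=g_r(W)\ge1$ and $M=\varphi+k$. Take $\varphi$ rows and $(k-r)rM$ columns. Take $W-\varphi$ direct arcs $(u,v')$ and $(k-r)(k+1-r)M$ direct arcs $(v,u')$. Give the wide arcs capacity $W+(k-r)(k+1)M$. If $Q$ is solvable, then $\omega^*\ge\varphi$.*

**Proof.** Let $w_1\ge\dots\ge w_{k+1}$ be the even split of $W$. Then $w_{r+1}+\dots+w_{k+1}=\varphi$, and $w_r\ge1$ because $W\ge r$.

For each $i$, send $w_i$ units through $u$ to the arc $b_i$, using direct arcs if $i\le r$ and grid rows if $i>r$. For each pair $(a_j,b_i)$, send $M$ units through these two arcs, using grid columns if $i\le r$ and direct arcs if $i>r$. By Lemma 5 this can be done with at most one unit on each arc that is not wide. The capacity of a wide arc equals the total flow, so the flow is feasible.

Let $S$ be a set of at most $k$ arcs. It misses some $b_i$. If it also misses some $a_j$, consider the $M$ units sent through $(a_j,b_i)$. Each arc of $S$ destroys at most one of them, so at least $M-k=\varphi$ survive.

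Otherwise $S$ contains all the arcs $a_j$ and at most $r$ other arcs. Suppose that $p$ of these enter $t$. Of the $W$ units sent through $u$, the number destroyed is at most

$$w_1+\dots+w_p+(r-p)\le w_1+\dots+w_r=W-\varphi .$$

Again at least $\varphi$ units survive. ■

**Theorem 2** *Fix integers $k\ge1$ and $0\le z<w$. Consider the problem of distinguishing directed networks with $\omega^*\le z$ from those with $\omega^*\ge w$. It is solvable in strongly polynomial time if $w>\Phi_k(z)$, and it is NP-hard if $w\le\Phi_k(z)$.*

**Proof.** Let $w>\Phi_k(z)$, and let algorithm Bracket return $z'$. If $z'>z$, then $\omega^*>z$. If $z'\le z$, then $\omega^*\le\Phi_k(z')\le\Phi_k(z)<w$.

Now let $z<w\le\Phi_k(z)$. By Lemma 1(c), $k\ge2$ and $z\ge1$. Choose $r$ with $g_r(W_r(z))=\Phi_k(z)$. Both $r=0$ and $r=k$ give the value $z$, so $1\le r\le k-1$. The network of Lemma 7 can be built from $Q$ in polynomial time. It has $\omega^*\ge\Phi_k(z)\ge w$ if $Q$ is solvable, and $\omega^*\le z$ otherwise, by Lemma 6. ■

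**Corollary 1** *Fix $k\ge2$ and assume P $\ne$ NP. No polynomial algorithm for the integral problem on directed networks has a ratio below $\lfloor k/2\rfloor+1$. Nor does any such algorithm guarantee $\omega^*\le\rho\,\omega(x)+B$ with constants $1\le\rho<\rho_k$ and $B$.*

**Proof.** For the first claim take $z=1$. For the second take $z\ge1$ so large that $\rho z+B<\rho_kz$. By Lemma 1, the algorithm would in either case return a flow with $\omega(x)>z$ whenever $\omega^*\ge\Phi_k(z)$. For fixed $k$ the value $\omega(x)$ can be computed by enumeration, so this contradicts Theorem 2. ■

For $k=2$ the factor 2 is already hard with capacities at most 3, the class for which [5] obtained $3/2$. Take $z=r=1$ and use $M=1$ in Lemma 7, with capacity 3 on $a_1$ and capacity 2 on each $b_i$. The flow has six units. If $a_1\notin S$, at most four are lost. The rest of the argument is unchanged.

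## 4 Extensions

### 4.1 Divisible Flows

Let $\tilde\omega$ be the maximum of $\omega(x)$ over all flows, integral or not. To approximate it, modify the algorithm so that it probes $\gamma$ itself. Stop when $\hat F(\gamma)=L^-(\gamma)=L^+(\gamma)$, and return $f(\gamma)$ and $z=H(\gamma)$. Every iteration before the last changes a line, so at most $h+1$ max-flow computations are needed.

If $\gamma=0$, the cut of $L^+$ consists of at most $k$ marked arcs, and $\tilde\omega=0$. If $\gamma>0$ and $L^-$ is artificial, then $k\ge2$, $z\ge6k\gamma$, and $\tilde\omega\le L^+(\gamma)=7k\gamma\le7z/6$.

Otherwise apply Lemma 2 with $\alpha=\beta=\gamma$, and put $d=\gamma-\ell$. If $d<0$, then $\omega(x)\le z$. If $d\ge0$, then as in Lemma 3,

$$\omega(x)\le\min\{z+rd,\ (k+1-r)(z-d)\}\le\frac{(r+1)(k+1-r)}{k+1}\,z .$$

The last step averages the two terms with weights proportional to $k+1-r$ and $r$.

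In every case $\tilde\omega\le\rho_kz$. This recovers the exact optimum of [1] for $k=1$, and gives the ratio of [3] with at most $7k+1$ max-flow computations for $k\ge2$.

### 4.2 The Cost of Integrality

An example in [1] shows that $\tilde\omega$ can exceed $\omega^*$. We determine the largest possible ratio.

**Theorem 3** *For every $k\ge1$, the integer $z$ of Theorem 1 satisfies $\tilde\omega\le(k/2+1)z$. Hence $\tilde\omega\le(k/2+1)\,\omega^*$ for integer capacities. For every $k\ge1$ there is an acyclic network with $\omega^*=1$ and $\tilde\omega=k/2+1$.*

**Proof.** The bounds $z$ and $4z/3$ in Cases 1 and 2 of Theorem 1 hold for all flows. Consider Case 3 and any flow $x$, with the notation of Lemma 2. Since $\tau,\alpha\ge1$ and $\tau\alpha\le z$, both $\tau$ and $\alpha$ are at most $z$.

Destroy the marked arcs of $D^+$ and $r$ of its other arcs, or all of them if there are fewer. Capacities are at least 1, so the flow that remains is at most $\max\{0,C^+-r\}\le z+r\alpha\le(r+1)z$. This settles the case $r\le k/2$.

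Let $r\ge(k+1)/2$, and put $\sigma=k-r<k/2$. If $\ell\ge\alpha+1$, then (2) gives $\omega(x)\le z$. If $\ell\le\alpha$, then (3) gives $\omega(x)\le(\sigma+1)z$. Finally, if $\ell=\alpha+\theta$ with $0<\theta<1$, then

$$\omega(x)-z\ \le\ \min\{r(1-\theta),\ \sigma\alpha+(\sigma+\tau)\theta\}\ \le\ z\min\{r(1-\theta),\ \sigma+(\sigma+1)\theta\}.$$

Averaging with weights proportional to $\sigma+1$ and $r$ bounds the last minimum by $r(2k+1-2r)/(k+1)$. This expression decreases for $r\ge(k+1)/2$, and equals $k/2$ at $r=(k+1)/2$. The upper bound follows.

For the example, use the network of Lemma 6 with $z=1$ and $r=\lceil k/2\rceil$, so that $W=2r+1\ge k+1$. Let $Q$ consist of the five arcs $(s_1,y)$, $(s_2,y)$, $(y,y')$, $(y',t_1)$ and $(y',t_2)$. The network is acyclic. Since $Q$ is not solvable, $\omega^*\le1$.

All rows and columns can carry half a unit simultaneously. Take the grid, the numbers of direct arcs and the wide capacities large enough. We can then send $W/(k+1)$ units through $u$ to each $b_i$, and $2k+1$ units through each pair $(a_j,b_i)$.

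If some $a_j$ survives, then so do at least $k+1$ units, as in Lemma 7. Otherwise at most $r$ other arcs are destroyed. Each carries at most $W/(k+1)$ of the flow through $u$, because $W/(k+1)\ge1$. At least $(k+1-r)W/(k+1)$ units remain, and this equals $k/2+1$ for both parities of $k$. Together with the upper bound, this gives $\omega^*=1$ and $\tilde\omega=k/2+1$. ■

### 4.3 Undirected and Mixed Networks

Replace each edge $e=[i,j]$ by two new nodes $e',e''$ and the arcs $(i,e')$, $(j,e')$, $(e',e'')$, $(e'',i)$ and $(e'',j)$, all of capacity $c_e$. Every path through one of these arcs uses $(e',e'')$. The adversary therefore needs only that arc, and destroying it has the same effect as destroying $e$. Hence Theorem 1 holds for undirected and mixed networks.

Theorem 2 holds for mixed networks, since they include directed ones. Its reduction uses directed cycles inside $Q$, and we leave open whether a better guarantee is possible on undirected or on acyclic networks.

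### 4.4 Node Failures

Suppose that $k$ nodes other than $s$ and $t$ are destroyed, and that no arc joins $s$ directly to $t$. Split each such node into two, joined by an arc of capacity $\sum_ac_a$. Every original arc on an $s-t$ path has an end that was split, and destroying the new arc at that end destroys at least the same paths. So the node problem is an instance of the arc problem.

Conversely, given an instance of the arc problem, represent each arc $a$ by nodes $a',a''$ joined by an arc of capacity $c_a$. Join $a''$ to $b'$ whenever $b$ starts where $a$ ends. Join $s$ to $a'$ if $a$ leaves the source, and $a''$ to $t$ if $a$ enters the sink. Give these connecting arcs capacity $\sum_ac_a$.

Destroying $a'$ or $a''$ now corresponds to destroying $a$. Paths in the new network correspond to trails in the old one, and shortening a trail to a path cannot decrease the residual flow. The two optima are therefore equal. Hence Theorems 1 and 2 hold for node failures with the same function $\Phi_k$.
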